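# PRODUCT-LIMIT INTEGRALS: ALMOST SURE REPRESENTATIONS ON THE WHOLE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_n$ be the Kaplan–Meier estimator of a lifetime distribution $F$ under independent censoring with distribution $G$. Write
$$n\int_{-\infty}^t\varphi\,d(F_n-F)=\sum_{i=1}^n\gamma_i(t)+R_n(t),$$
where the $\gamma_i$ are the i.i.d. influence processes. We prove that if $\int|\varphi(x)|^p(1-G(x-))^{1-p}F(dx)<\infty$ for some $p>1$, then $R_n=o(n^{1/p})$ almost surely, uniformly on the whole line. The law of the iterated logarithm follows for $p=2$, and the Komlós–Major–Tusnády approximation for $p>2$. The condition is necessary for this representation when $F$ and $G$ are continuous with comparable hazards and $|\varphi|$ is nondecreasing. Under one further integrability condition, the representation extends to independent left truncation. The proof bounds a degenerate $U$-statistic process separately on each dyadic level of the at-risk probability.

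*Key words and phrases.* Kaplan–Meier integrals, Lynden-Bell integrals, $U$-statistic processes, maximal inequalities, strong invariance principle.

## 1. Introduction and main results

Let $X_1,X_2,\dots$ be i.i.d. lifetimes with distribution function (d.f.) $F$. Let $D_1,D_2,\dots$ be i.i.d. censoring times with d.f. $G$, independent of the lifetimes. One observes $Z_i=\min(X_i,D_i)$ and $\delta_i=1_{\{X_i\le D_i\}}$. Put
$$N_i(x)=\delta_i1_{\{Z_i\le x\}},\qquad Y_i(x)=1_{\{Z_i\ge x\}},\qquad K(x)=1-G(x-).$$
With the convention $0/0=0$, the product-limit estimator is given by
$$1-F_n(t)=\prod_{x\le t}\left(1-\frac{\sum_{i\le n}\Delta N_i(x)}{\sum_{i\le n}Y_i(x)}\right).$$

Let $\varphi$ be $F$-integrable. No lifetime can be observed in $\{K=0\}$, so we always take $\varphi=0$ there. Set $\Lambda(dx)=F(dx)/(1-F(x-))$ and $dM_i=dN_i-Y_i\,d\Lambda$. The influence process of $\int_{-\infty}^t\varphi\,dF_n$ is
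$$\gamma_i(t)=\int_{(-\infty,t]}\left[\varphi(x)-\frac1{1-F(x)}\int_{(x,t]}\varphi\,dF\right]\frac{M_i(dx)}{K(x)}.$$
Our subject is the remainder
$$R_n(t)=n\int_{(-\infty,t]}\varphi\,d(F_n-F)-\sum_{i=1}^n\gamma_i(t).$$
An almost sure bound for $R_n$ transfers the limit theory of i.i.d. sums to the estimator.

For $\varphi=1$ and $t\le t_0$, where $\mathbb P(Z_1>t_0)>0$, such bounds go back to Lo and Singh (1986) and Major and Rejtő (1988). Chao and Lo (1988) and Stute (1993) treated truncated data. Stute (1994a) traced the restriction on $t$ to the need for a maximal inequality for degenerate $U$-statistic processes with unbounded kernels, and he proved one. It led to representations on intervals that grow with $n$ [Stute (1994b)]. Csörgő (1996) and Giné and Guillou (1999) work up to a large order statistic. On the whole line, Gu and Lai (1990) obtained strong approximations and functional laws of the iterated logarithm (LIL) for a modified estimator. Chen and Lo (1997) used i.i.d. approximations to study the uniform rate of $F_n$ itself.

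For general $\varphi$, the strong law is due to Stute and Wang (1993). Central limit theorems were proved by Stute (1995) and Akritas (2000), and under truncation by Stute and Wang (2008). They rest on bounds in probability. Sánchez Sellero, González Manteiga and Van Keilegom (2005) gave representations that are uniform over VC classes. However, as Stute and Wang (2008) point out, their moment condition can exclude even constant integrands.

To see what one should hope for, suppose that $G$ were known. One could then estimate $\int\varphi\,dF$ by the mean of the variables
$$\xi_i=\frac{\delta_i\varphi(Z_i)}{K(Z_i)},\qquad\text{for which}\qquad \mathbb E|\xi_1|^p=I_p(\varphi):=\int_{\{K>0\}}|\varphi|^pK^{1-p}\,dF.$$
So $I_p(\varphi)<\infty$ is the natural $p$th moment condition under censoring. We know of no almost sure representation, and no LIL, for general $\varphi$ under this condition alone. There are three obstacles.

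1. Near the largest observation, the relative error of the product-limit weights need not tend to zero.
2. The kernel of the second-order term need not have a $p$th moment, so the inequality of Stute (1994a) does not apply on the whole line.
3. The random weights multiply variables that have only $p$ moments, which leaves no room to separate the two by Hölder's inequality.

Our first theorem shows that the remainder nevertheless obeys the same moment bound as the largest single summand $\max_{i\le n}|\xi_i|$. Suprema in $t$ extend over the whole line.

**THEOREM 1.1.** *Let $F$ and $G$ be arbitrary, let $p>1$ and assume $I_p(\varphi)<\infty$. Then, for every $n$,*
$$\mathbb E\left[\max_{m\le n}\sup_t|R_m(t)|^p\right]\le c_p\,n\,I_p(\varphi),\tag{1.1}$$
*where $c_p$ depends only on $p$.*

Since (1.1) is available for every exponent, it yields an almost sure bound with no logarithmic loss.

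**THEOREM 1.2.** *Under the assumptions of Theorem 1.1,*
$$n^{-1/p}\sup_t|R_n(t)|\to0\tag{1.2}$$
*with probability 1 and in $p$th mean. Moreover, for $\lambda>0$,*
$$\mathbb P\left(\sup_n n^{-1/p}\sup_t|R_n(t)|>\lambda\right)\le c_p\lambda^{-p}I_p(\varphi).$$

We shall also see that $\gamma_1(\infty)$ is centered and has a finite $p$th moment. Put $S_n=n\int\varphi\,d(F_n-F)$ and, if $p\ge2$, $\sigma^2=\mathbb E\gamma_1(\infty)^2$. We may then apply to $\sum\gamma_i(\infty)$ the Marcinkiewicz–Zygmund law, the Hartman–Wintner law, and the approximation of Komlós, Major and Tusnády (1976) and Major (1976).

**COROLLARY 1.1.** *Assume $I_p(\varphi)<\infty$. The following hold with probability 1.*

(a) *If $1<p<2$, then $S_n=o(n^{1/p})$.*

(b) *If $p=2$, then $\limsup_n\pm S_n/\sqrt{2n\ln\ln n}=\sigma$.*

(c) *If $p>2$, then $S_n-\sigma\mathbb B(n)=o(n^{1/p})$ for a Brownian motion $\mathbb B$ on a suitably enlarged probability space.*

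For $p=2$ the remainder is $o(\sqrt n)$ almost surely, so the invariance principles of Donsker and Strassen carry over as well.

Without censoring $R_n=0$, so Theorem 1.2 can have no unrestricted converse. It does have one when deaths and censorings occur at comparable rates.

**THEOREM 1.3.** *Let $F$ and $G$ be continuous, with $\theta\le\mathbb P(\delta_1=1\mid Z_1)\le1-\theta$ for some $\theta>0$. Let $|\varphi|$ be $F$-integrable and nondecreasing on $\{K>0\}$. If $p>1$ and $I_p(\varphi)=\infty$, then with probability 1*
$$\limsup_n n^{-1/p}\sup_t|R_n(t)|=\infty.$$

Next, let $\varphi$ range over a countable class $\Phi$ with envelope $\varphi_0$, and write $R_n^\varphi$ for the remainder.

**THEOREM 1.4.** *Assume $I_p(\varphi_0)<\infty$. Then $\sup_{\varphi\in\Phi}\sup_t|R_n^\varphi(t)|=o(n^{1/p})$ with probability 1 in each of the following cases:*

(a) *$1<p<2$, with no condition on $\Phi$;*

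(b) *$p=2$, and the functions $\delta\varphi(Z)/K(Z)$, $\varphi\in\Phi$, form a Donsker class;*

(c) *$p\ge2$, and $\Phi$ has a finite uniform entropy integral relative to $\varphi_0$.*

Our last theorem adds left truncation. Let $T$ have d.f. $L$, and let $T$, $X$ and $D$ be independent. An individual is observed only if $T\le Z$, and we assume $\alpha=\mathbb P(T\le Z)>0$. The sample consists of $n$ independent draws from the conditional law. All definitions above are retained, now with
$$Y_i(x)=1_{\{T_i\le x\le Z_i\}},\qquad K(x)=\alpha^{-1}L(x)(1-G(x-)).$$
For $D=\infty$, $F_n$ is the Lynden-Bell estimator.

**THEOREM 1.5.** *In this model, let $p>1$ and assume*
$$I_p(\varphi)<\infty,\qquad\int L^{1-p}\,dF<\infty.$$
*Then (1.2) holds with probability 1, and Corollary 1.1 remains valid.*

**REMARK.** The finite-sample bound (1.1) and Theorems 1.3 and 1.4 are asserted only for censored data. Theorem 1.3 concerns the uniform representation. We do not claim that the moment condition is necessary for Corollary 1.1.

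**EXAMPLE 1.1 (The distribution function).** Suppose $K>0$ $F$-almost everywhere and take $\varphi=1$. For $p=2$ the assumption reads $\int dF/K<\infty$, a condition familiar from the weak convergence theory of Gill (1983). It makes $F_n-F$ an average of i.i.d. processes up to a uniform error $o(n^{-1/2})$, almost surely.

**EXAMPLE 1.2 (The mean lifetime).** Let $X$ and $D$ be exponential with rates $1$ and $\kappa$, and take $\varphi(x)=x^+$. Then $I_p(\varphi)<\infty$ if and only if $p<1+1/\kappa$. Theorems 1.2 and 1.3 give
$$\limsup_n\frac{\ln\sup_t|R_n(t)|}{\ln n}=\frac\kappa{1+\kappa}\qquad\text{almost surely}.$$
The LIL holds for all $\kappa<1$, which is the whole range in which the asymptotic variance is finite.

**EXAMPLE 1.3 (Lynden-Bell integrals).** For $D=\infty$ and $p=2$, the assumptions of Theorem 1.5 are $\int\varphi^2/L\,dF<\infty$ and $\int dF/L<\infty$. Under these moment conditions Stute and Wang (2008) obtained a representation in probability. It thus holds almost surely.

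## 2. Proofs

We treat both models together, censoring being the case $T=-\infty$. First we make $F$ uniform, by a quantile transformation similar to that of Stute and Wang (2008). Write $X_i=F^{-1}(X_i')$, where $X_i'$ is uniform before conditioning on $T_i\le Z_i$. Replace $\varphi$ and $K$ by $\varphi\circ F^{-1}$ and $K\circ F^{-1}$, and put
$$N_i'(s)=\delta_i1_{\{X_i'\le s\}},\qquad Y_i'(s)=1_{\{X_i'\ge s,\ T_i\le F^{-1}(s)\le D_i\}}.$$
Then $R_n(t)=R_n'(F(t))$. Away from atoms this is a change of variables. If $d$ of the $y$ individuals at risk die at an atom $x$, the new product-limit factors telescope to $1-d/y$. On $(F(x-),F(x)]$, the integrand defining $\gamma_i'$ is the old integrand times $(1-F(x))/(1-s)$. The $M_i'$-integral of this factor over that interval is $\Delta M_i(x)$. We now drop the primes.

Let $O_i$ collect the variables of the $i$th individual. Each set $\{s:Y_i(s)=1\}$ is an interval, and it contains $X_i$ if $\delta_i=1$. Put
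$$C(s)=\mathbb EY_1(s)=(1-s)K(s),\qquad H(ds)=\mathbb EN_1(ds)=C(s)\Lambda(ds).$$
Let $C_m$, $H_m$ and $\bar M_m$ be the averages of $Y_i$, $N_i$ and $M_i$ over $i\le m$, and put $d\Lambda_m=dH_m/C_m$. A bar will always denote such an average. Finally, let
$$\mu(ds)=\mathbb E[\xi_1;X_1\in ds]=\varphi(s)\,ds.$$
The definition of $F_m$ and Fubini's theorem give
$$m\int_0^t\varphi\,dF_m=\sum_{i\le m}\xi_i\,\frac{1-F_m(X_i-)}{1-X_i}\,\frac{C(X_i)}{C_m(X_i)}\,1_{\{X_i\le t\}},\tag{2.1}$$
$$\gamma_i(t)=\xi_i1_{\{X_i\le t\}}-\mu((0,t])+\int_0^t\left[1-\frac{Y_i(s)}{C(s)}-\int_{(0,s)}\frac{dM_i}C\right]\mu(ds).\tag{2.2}$$
Equation (2.1) is the well-known weighted form of the estimator [cf. Satten and Datta (2001)].

When $\xi_i$ is indexed by $\Phi$, absolute values include the supremum over $\Phi$, and $\hat\xi_i$ denotes the variable belonging to $\varphi_0$. For a single function, $\hat\xi_i=|\xi_i|$. In both cases $\hat\mu(ds)=\mathbb E[\hat\xi_1;X_1\in ds]$. Unless stated otherwise, constants implied by $\lesssim$ depend only on moment exponents and on the constant $c$ in (2.5) below.

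Let $\varepsilon_i$ be independent random signs, independent of the data. We use symmetrization, the contraction principle, the inequalities of Lévy and Khintchine, and the following forms of the Hoffmann-Jørgensen and Rosenthal inequalities [see Ledoux and Talagrand (1991)]:
$$\Big\|\sum_{i\le n}\varepsilon_i\xi_i\Big\|_p\lesssim\mathbb E\Big|\sum_{i\le n}\varepsilon_i\xi_i\Big|+n^{1/p}\|\hat\xi_1\|_p,\tag{2.3}$$
$$\Big\|\sum_{i\le n}\Gamma_i\Big\|_p\lesssim n\,\mathbb E\Gamma_1+n^{1/p}\|\Gamma_1\|_p\qquad\text{for i.i.d. }\Gamma_i\ge0.\tag{2.4}$$

The first lemma takes the place of the inequality of Stute (1994a). Like his proof, it slices the sample into independent parts. The slicing is random, as in Bourgain and Tzafriri (1987).

**LEMMA 2.1.** *Let $p>1$, and let $\xi_i=\xi(O_i)$ have an envelope in $L_p$.*

(a) *If $\chi_i(t)=\chi(t,O_i)\in\{0,1\}$ is nondecreasing in $t$, then*
$$\Big\|\max_{m\le n}\sup_t\Big|\sum_{i\le m}\big(\xi_i\chi_i(t)-\mathbb E\xi_1\chi_1(t)\big)\Big|\Big\|_p\lesssim\Big\|\sum_{i\le n}\varepsilon_i\xi_i\Big\|_p.$$

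(b) *Suppose that $\xi_i=0$ unless $X_i\in B$. Let $g_i(s)=g(s,O_i)$ be real and centered for each $s\in B$, and put*
$$U_m(t)=\sum_{1\le k\ne l\le m}\left[\xi_lg_k(X_l)1_{\{X_l\le t\}}-\int_0^tg_k\,d\mu\right].$$
*Then*
$$\Big\|\max_{m\le n}\sup_t|U_m(t)|\Big\|_p\lesssim\Big\|\sup_B\Big|\sum_{k\le n}g_k\Big|\Big\|_p\,\Big\|\sum_{l\le n}\varepsilon_l\xi_l\Big\|_p.$$

PROOF. (a) Use Doob's inequality in $m$, and then symmetrize. Given the data, the sets $\{i:\chi_i(t)=1\}$ are nested, so Lévy's inequality removes the supremum.

(b) Each summand is centered in $O_k$ and in $O_l$ separately. Hence $U_m(t)$ is a martingale in $m$, and Doob's inequality reduces the claim to $m=n$. Now $U_n$ is four times the average, over all subsets $\Pi$ of $\{1,\dots,n\}$, of the sum restricted to $l\in\Pi$ and $k\notin\Pi$.

Fix $\Pi$ and condition on $O_k$, $k\notin\Pi$. With $g=\sum_{k\notin\Pi}g_k$, the restricted sum has the form treated in (a), for the variables $\xi_lg(X_l)$. By (a) and contraction, its supremum has conditional $L_p$ norm $\lesssim\sup_B|g|\,\|\sum_{l\le n}\varepsilon_l\xi_l\|_p$. Integrate over the conditioning variables, and restore the missing $g_k$ by Jensen's inequality. □

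We shall work on an interval $I\subset\{K>0\}$, with a monotone function $V:I\to(0,1]$ and a constant $0<c\le1$ such that
$$cV\le C\le V\ \text{ on }I,\qquad\mathbb P\big(Y_1(s)=1\text{ for some }s\in I\text{ with }V(s)\le v\big)\le v\quad(v>0).\tag{2.5}$$
Two cases are needed, one for each end of the line.

*Case R.* Here $I=\{s>s_0:K(s)>0\}$, $V$ is nonincreasing, and $cK(s')\le K(s)$ for $s\le s'$ in $I$. Put
$$\pi_m(s)=\prod_{s_0<u<s}(1-\Delta\Lambda_m(u)),\qquad\pi(s)=\frac{1-s}{1-s_0},$$
$$\rho_m=\frac{\pi_m}{\pi}\,\frac C{C_m},\qquad\eta_i(s)=1-\frac{Y_i(s)}{C(s)}-\int_{(s_0,s)}\frac{dM_i}C.$$

*Case L.* Here $I=(0,s_0]$, $\rho_m=C/C_m$ and $\eta_i=1-Y_i/C$.

In both cases we set $\rho_m=0$ where $C_m=0$. For $\xi_i$ vanishing unless $\delta_i=1$ and $X_i\in I$, define
$$R_m(t)=\sum_{i\le m}\xi_i(\rho_m(X_i)-1)1_{\{X_i\le t\}}-m\int_0^t\bar\eta_m\,d\mu.\tag{2.6}$$
The censored model is Case R with $s_0=0$, $V=C$ and $c=1$. By (2.1) and (2.2), (2.6) is then the remainder of Section 1.

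Fix $n$. In Lemmas 2.2–2.6, $\max_m$ extends over $n/2<m\le n$. Put $J=\lfloor\log_2n\rfloor$ and
$$B_j=\{s\in I:2^{-j-1}<V(s)\le2^{-j}\},\qquad n_j=n2^{-j}\qquad(j\ge0).$$
Also put $B_\infty=\bigcup_{j>J}B_j$ and $n_\infty=1$. By (2.5),
$$H(B_j)\le2^{-j},\qquad\Lambda(B_j)\le2/c,\qquad mC\ge cn_j/4\ \text{ on }B_j\tag{2.7}$$
for finite $j$, while $H(B_\infty)\le1/n$.

To overcome the third obstacle of Section 1, we estimate the weights conditionally on one observation. Write $W=O_*(w)$ if, for every $q\ge1$,
$$\mathbb E(|W|^q\mid O_i)\lesssim w^q\qquad\text{almost surely, for all }i\le n.$$
Such bounds may be added and multiplied, by the conditional Minkowski and Hölder inequalities. Define
$$\nu_j=\#\{i\le n:\delta_i=1,\ X_i\in B_j\},$$
$$\beta_j=\max_m\sup_{B_j}\Big|\frac{C_m}C-1\Big|+\max_m\sup_s\Big|\int_{B_j\cap(0,s)}\frac{d\bar M_m}C\Big|,$$
$$\omega_j=\max_m\sup_s\Big|\int_{B_j\cap(0,s)}\frac{C_m-C}{C^2}\,d(H_m-H)\Big|.$$

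**LEMMA 2.2.** *For $0\le j\le J$,*
$$\nu_j=O_*(n_j),\qquad\beta_j=O_*(n_j^{-1/2}),\qquad\omega_j=O_*(n_j^{-1}).$$
*Also $\nu_\infty=O_*(1)$.*

PROOF. Condition on $O_i$. The number of other individuals who are at risk somewhere in $B_j$ is binomial with mean at most $n_j$, and $n_j\ge1$. Its $L_q$ norm is therefore $\lesssim n_j$. This proves the assertions on $\nu_j$ and $\nu_\infty$. By Khintchine's inequality it also shows that
$$\Big\|\sum_{k\ne i}\varepsilon_kf(O_k)\Big\|_q\lesssim\|f\|_\infty\sqrt{n_j}\tag{2.8}$$
whenever $f$ vanishes for individuals who are never at risk in $B_j$.

On $B_j$, $Y_k$ is the indicator of being at risk somewhere in $B_j$, times a difference of two nondecreasing indicators. By Lemma 2.1(a) and (2.8), $\max_m\sup_{B_j}|\sum_{k\le m,\,k\ne i}(Y_k-C)|$ has $L_q$ norm $\lesssim\sqrt{n_j}$. The $i$th term adds at most 1. With (2.7), this bounds the first part of $\beta_j$. For the second part write
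$$d\bar M_m=d(H_m-H)-(C_m-C)\,d\Lambda.$$
The first term is handled in the same way, with $f=\delta1_{B_j}(X)/C(X)\lesssim2^j$. The second is handled by the first part of $\beta_j$ and $\Lambda(B_j)\le2/c$.

The integral in $\omega_j$ equals
$$m^{-2}\sum_{k,l\le m}\int_{B_j\cap(0,s)}\frac{Y_k-C}{C^2}\,d(N_l-H).$$
To the terms with $k,l,i$ distinct, apply Lemma 2.1(b) with $g_k=Y_k-C$ and $\xi=\delta1_{B_j}(X)/C^2(X)$. The maximum of their sum has $L_q$ norm $\lesssim4^jn_j$. The terms with $k=l$ or $k=i$ have total absolute value $\lesssim4^j(\nu_j+n_j)$. Those with $l=i$ have total absolute value
$$\lesssim4^j\sup_{B_j}m(C_m+C)\lesssim4^jn_j(1+\beta_j).$$
Since $4^jn_j/m^2\le4/n_j$, the proof is complete. □

**LEMMA 2.3.** *In both cases, $\rho^*:=\max_m\sup_I\rho_m=O_*(1)$. For $0\le j\le J$,*
$$\max_m\sup_{B_j}|\bar\eta_m|=O_*(n_j^{-1/2}),\qquad\max_m\sup_{B_j}|\rho_m-1-\bar\eta_m|=O_*(n_j^{-1}).$$

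PROOF. Put
$$d_j=\sum_{l\le j}\beta_l,\qquad e_j=\sum_{l\le j}\left(\omega_l+\beta_l^2+\frac{\beta_l^2\nu_l}{n_l}+\frac{\nu_l}{n_l^2}\right).$$
Lemma 2.2 and geometric summation give $d_j=O_*(n_j^{-1/2})$ and $e_j=O_*(n_j^{-1})$. Since $|\bar\eta_m|\le d_j$ on $B_j$, the bound for $\bar\eta_m$ follows.

Let $\Omega_j=\{d_j+e_j\le1/2\}$ if $n_j\ge16/c$, and $\Omega_j=\varnothing$ otherwise.In the first case $1_{\Omega_j^c}\le(2d_j+2e_j)^r$ for every $r>0$. In the second case $n_j\lesssim1$. Thus
$$1_{\Omega_j^c}=O_*(n_j^{-2}).\tag{2.9}$$
On $\Omega_j$ we have $C_m\ge C/2$ and $mC_m\ge cn_l/8\ge2$ on $B_l$, for all $l\le j$. There we use the identity
$$d\Lambda_m-d\Lambda=\frac{d\bar M_m}C-\frac{C_m-C}{C^2}\,d(H_m-H)+\frac{(C_m-C)^2}{C^2C_m}\,dH_m$$
and the inequality $|\ln(1-x)+x|\le x^2$ for $|x|\le1/2$. In Case R they yield
$$\Big|\ln\frac{\pi_m(s)}{\pi(s)}+\int_{(s_0,s)}\frac{d\bar M_m}C\Big|\lesssim e_j\qquad\text{whenever }(s_0,s)\subset B_0\cup\dots\cup B_j.\tag{2.10}$$
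Also $|\ln(C/C_m)-(1-C_m/C)|\le\beta_j^2$ on $B_j$. Hence, in both cases, $|\ln\rho_m-\bar\eta_m|\lesssim e_j$ on $B_j$. It follows that
$$\rho_m\lesssim1,\qquad|\rho_m-1-\bar\eta_m|\lesssim e_j+d_j^2\qquad\text{on }B_j,\text{ on the event }\Omega_j.\tag{2.11}$$

Let $k$ be the first index for which $\Omega_k$ fails. Then $k\le J$, because $n_J<2$. The blocks before $B_k$ are covered by (2.11). Now take $s$ with $V(s)\le2^{-k}$ and $C_m(s)>0$, so that $C_m(s)\ge1/n$. In Case L, $\rho_m(s)\le nC(s)\le n_k$.

In Case R, let $u$ be the left endpoint of $\{V\le2^{-k}\}$. Since $C/\pi$ is a constant multiple of $K$, every $s'\le s$ in this set satisfies
$$\frac{C(s)}{\pi(s)}\le\frac{C(s')}{c\,\pi(s')}\le\frac{2^{-k}}{c\,\pi(s')}.$$
Let $s'\to u$ and use $\pi_m(s)\le\pi_m(u)$. This gives
$$\rho_m(s)\le c^{-1}n_k\,\pi_m(u)/\pi(u)\lesssim n_k.$$
The last step is (2.10) on $\Omega_{k-1}$ if $k\ge1$, and is trivial if $k=0$. Therefore, by (2.9),
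$$\rho^*\lesssim1+\sum_{k\le J}n_k1_{\Omega_k^c}=O_*(1).$$

Finally, $|\rho_m-1-\bar\eta_m|\le1+\rho^*+d_j$ on $B_j$ in any event. Use this bound together with (2.9) off $\Omega_j$, and use (2.11) on $\Omega_j$. □

From now on put $a_j=\|\hat\xi_11_{B_j}(X_1)\|_p$.

**LEMMA 2.4.** *Let $0\le j\le J$ or $j=\infty$, and let $W=O_*(w)$. Then*
$$\Big\|W\Big(\sum_{i\le n}\hat\xi_i1_{B_j}(X_i)+n\hat\mu(B_j)\Big)\Big\|_p\lesssim w\,n_j^{1-1/p}n^{1/p}a_j.$$

PROOF. Hölder's inequality and (2.7) give $n\hat\mu(B_j)\le n_j^{1-1/p}n^{1/p}a_j$. Similarly,
$$\Big(\sum_{i\le n}\hat\xi_i1_{B_j}(X_i)\Big)^p\le\nu_j^{p-1}\sum_{i\le n}\hat\xi_i^p1_{B_j}(X_i).$$
Multiply by $|W|^p$ and condition the $i$th term on $O_i$. Then use $\mathbb E(|W|^p\nu_j^{p-1}\mid O_i)\lesssim w^pn_j^{p-1}$. □

To control the linear term near the boundary, we use the following majorant of $|\eta_i|$:
$$\tilde\eta_i(s)=1+\frac{Y_i(s)}{C(s)}+\int_{(s_0,s)}\frac{dN_i+Y_i\,d\Lambda}C.$$
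The integral is omitted in Case L.

**LEMMA 2.5.** *We have $\tilde\eta_i\lesssim2^j$ on $B_j$ for every finite $j$. Moreover,*
$$\Big\|\int\tilde\eta_1\,d\hat\mu\Big\|_p\lesssim\|\hat\xi_1\|_p,\qquad\Big\|\max_m\,m\int_{B_\infty}|\bar\eta_m|\,d\hat\mu\Big\|_p\lesssim n^{1/p}\|\hat\xi_1\|_p.$$

PROOF. Let $\tau$ be the largest $j$ such that the first individual is at risk somewhere in $B_j$, with $\tau=0$ if there is none. By (2.5), $\mathbb P(\tau\ge k)\le2^{-k}$. By (2.7), $\tilde\eta_1\lesssim2^{\min(j,\tau)}$ on $B_j$, which includes the first claim.

Since $\hat\mu(B_j)\le2^{-j(1-1/p)}a_j$, on $\{\tau=k\}$ we get
$$\int\tilde\eta_1\,d\hat\mu\lesssim2^{k/p}\sum_{j\ge0}2^{-|j-k|\min(1/p,\,1-1/p)}a_j.$$
Raise this to the power $p$, multiply by $2^{-k}$ and sum over $k$. Young's convolution inequality bounds the result by a constant times $\sum_{j\ge0}a_j^p=\|\hat\xi_1\|_p^p$.

For the last claim, let $s\in B_\infty$ and split the integral in $\eta_i(s)$ at the left endpoint of $B_\infty$. The part over $B_0\cup\dots\cup B_J$ contributes at most $d_J=O_*(1)$ to $|\bar\eta_m|$, and Lemma 2.4 applies to it.

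The rest of $\eta_i(s)$ is bounded by $\tilde\eta_i^\infty(s)$, which is defined like $\tilde\eta_i(s)$ with the integral restricted to $B_\infty$. By (2.7), $\mathbb E\tilde\eta_i^\infty(s)\lesssim j-J$ for $s\in B_j$, $j>J$. Thus $\Gamma_i=\int_{B_\infty}\tilde\eta_i^\infty\,d\hat\mu$ satisfies
$$\mathbb E\Gamma_1\lesssim\sum_{j>J}(j-J)2^{-j(1-1/p)}\|\hat\xi_1\|_p\lesssim n^{1/p-1}\|\hat\xi_1\|_p.$$
We have already shown that $\|\Gamma_1\|_p\lesssim\|\hat\xi_1\|_p$. Now apply (2.4). □

The next lemma collects these estimates. Put
$$R_n^*(\xi)=\max_m\sup_t|R_m(t)|,\qquad r_n(\xi)=\sum_{j=0}^Jn_j^{-1/2}\,\mathbb E\Big|\sum_{i\le n}\varepsilon_i\xi_i1_{B_j}(X_i)\Big|.$$

**LEMMA 2.6.** *In both cases and for every $p>1$,*
$$\|R_n^*(\xi)\|_p\lesssim n^{1/p}\|\hat\xi_1\|_p+r_n(\xi).$$

PROOF. The remainder (2.6) is linear in $\xi$, so we may split $\xi$ over $B_0,\dots,B_J,B_\infty$. The part on $B_\infty$ has norm $\lesssim n^{1/p}\|\hat\xi_1\|_p$, by Lemma 2.4 with $W=1+\rho^*$ and by Lemma 2.5.

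If $\xi$ is supported by $B_j$ with $j\le J$, then
$$R_m(t)=\sum_{i\le m}\xi_i(\rho_m-1-\bar\eta_m)(X_i)1_{\{X_i\le t\}}+\frac1m\sum_{i\le m}\left[\xi_i\eta_i(X_i)1_{\{X_i\le t\}}-\int_0^t\eta_i\,d\mu\right]+\frac{U_m(t)}m.$$
Here $U_m$ is the process of Lemma 2.1(b) with $g_k=\eta_k$. In the first term the weight is $O_*(n_j^{-1})$, by Lemma 2.3. In the second, $|\eta_i|/m\lesssim n_j^{-1}$, by Lemma 2.5. By Lemma 2.4, the maxima of both terms have norm $\lesssim n_j^{-1/p}n^{1/p}a_j$.

By Lemma 2.1(b), Lemma 2.3 and (2.3), the maximum of the third term has norm
$$\lesssim n_j^{-1/2}\Big(\mathbb E\Big|\sum_{i\le n}\varepsilon_i\xi_i1_{B_j}(X_i)\Big|+n^{1/p}a_j\Big).$$
Sum over $j$, noting that $\sum_{j\le J}(n_j^{-1/p}+n_j^{-1/2})\lesssim1$. □

**NOTE 2.1.** The $j$th term of $r_n(\xi)$ is always at most
$$n_j^{-1/2}\,n\hat\mu(B_j)\le n_j^{1/2-1/p}n^{1/p}a_j.\tag{2.12}$$
So $r_n(\xi)\lesssim n^{1/p}\|\hat\xi_1\|_p$ for $p<2$, whatever the class $\Phi$. For $p\ge2$, suppose that
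$$\mathbb E\Big|\sum_{i\le n}\varepsilon_i\xi_i1_A(O_i)\Big|\le c'\sqrt n\,\|\hat\xi_11_A(O_1)\|_2\qquad\text{for all measurable }A.\tag{2.13}$$
By Hölder's inequality the $j$th term is then at most $c'2^{j/p}a_j$, and $r_n(\xi)\lesssim c'n^{1/p}\|\hat\xi_1\|_p$. For a single function, (2.13) holds with $c'=1$.

We can now prove the theorems.

PROOF OF THEOREM 1.1. In the censored model $c=1$. For a single function, Lemma 2.6 and Note 2.1 give
$$\|R_n^*(\xi)\|_p\lesssim n^{1/p}\|\xi_1\|_p\qquad\text{for every }p>1.\tag{2.14}$$
The maximum in (1.1) is at most the sum of the $R_{2^k}^*(\xi)$ over those $k\ge0$ with $2^{k-1}<n$. Summing a geometric series completes the proof. □

PROOF OF THEOREM 1.2. We use Marcinkiewicz's truncation argument. Choose $1<q_0<p<q_1$. For $n=2^k$, write $\xi=\xi'+\xi''$ with $\xi'=\xi1_{\{\hat\xi\le n^{1/p}\}}$. Since $R_n^*$ is subadditive, (2.14) and Markov's inequality give
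$$\mathbb P\big(R_n^*(\xi)>n^{1/p}\big)\lesssim n^{1-q_1/p}\,\mathbb E\big[\hat\xi_1^{q_1};\hat\xi_1\le n^{1/p}\big]+n^{1-q_0/p}\,\mathbb E\big[\hat\xi_1^{q_0};\hat\xi_1>n^{1/p}\big].\tag{2.15}$$
Sum over $k$ inside the expectations. Both geometric series are $\lesssim\hat\xi_1^p$. Replacing $\xi$ by $\xi/\lambda$, we obtain
$$\sum_{k\ge0}\mathbb P\big(R_{2^k}^*(\xi)>\lambda2^{k/p}\big)\lesssim\lambda^{-p}\,\mathbb E\hat\xi_1^p.$$
This proves the probability bound and, by Borel–Cantelli, the almost sure convergence.

For convergence in $p$th mean, split $\xi$ into a bounded part and a part with small $L_p$ norm. Apply (2.14) to the first with exponent $q_1$ and to the second with exponent $p$.

Finally, (2.2) and Lemma 2.5 show that $\gamma_1(\infty)$ is centered and belongs to $L_p$. Corollary 1.1 follows. □

**NOTE 2.2.** The almost sure part of this proof used only subadditivity, homogeneity and (2.14). It therefore applies to any functional of $\xi$ with these properties. In particular, it applies to (2.6) in Cases R and L, for any fixed $c$.

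PROOF OF THEOREM 1.3. The hazard measures of $F$ and $G$ are each at least $\theta$ times that of $Z$. Hence $C$ decreases continuously to zero, and
$$H\{C\le v\}\ge\theta v\quad(v\le1),\qquad\frac{K(s')}{K(s)}\le\left(\frac{C(s')}{C(s)}\right)^\theta\quad(s\le s').$$
Fix $\lambda>0$ and $0<\epsilon<1$, and consider the independent events
$$A_n=\{\delta_n=1,\ |\xi_n|>\lambda n^{1/p},\ C(X_n)\le\epsilon/n\},\qquad n\ge2.$$
By monotonicity, each of the last two conditions confines $X_n$ to a right half-line. So
$$\mathbb P(A_n)\ge\min\big(\mathbb P(|\xi_1|>\lambda n^{1/p}),\ \theta\epsilon/n\big).$$
Since $\mathbb E|\xi_1|^p=\infty$, Cauchy's condensation test gives $\sum\mathbb P(A_n)=\infty$.

Choose $s_n$ with $C(s_n)=1/n$. On $A_n$ we have $X_n>s_n$ and $C_n(s_n)>0$. Therefore
$$\rho_n(X_n)\le n\pi_n(s_n)K(X_n)=\rho_n(s_n)\,nC_n(s_n)\,\frac{K(X_n)}{K(s_n)}\le\epsilon^\theta\rho^*\,nC_n(s_n).$$
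By Lemma 2.3 and the binomial moment bound, $\rho^*\,nC_n(s_n)=O_*(1)$. For $\epsilon$ small enough, the events $A_n'=A_n\cap\{\rho_n(X_n)\le1/2\}$ thus satisfy $\mathbb P(A_n')\ge\mathbb P(A_n)/2$.

It follows that $\mathbb P(A_m'\cap A_n')\le4\mathbb P(A_m')\mathbb P(A_n')$ for $m\ne n$. By the lemma of Kochen and Stone (1964), infinitely many $A_n'$ occur with probability at least $1/4$.

The integral in (2.6) is continuous in $t$, so $R_n$ jumps at $X_n$ by $\xi_n(\rho_n(X_n)-1)$. On $A_n'$ this forces $\sup_t|R_n(t)|\ge\lambda n^{1/p}/4$. The limit superior in the theorem is almost surely constant, by the Hewitt–Savage law. Since $\lambda$ is arbitrary, that constant is infinite. □

PROOF OF THEOREM 1.4. In case (a), take $q_1<2$ in (2.15) and use (2.12).

In case (c), multiplying $\Phi$ and its envelope by a fixed function does not increase the uniform entropy integral. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected supremum of an empirical process by a constant times this integral times the $L_2$ norm of the envelope. It therefore gives (2.13), both for $\xi$ and for its truncations. The proof of Theorem 1.2 then applies.

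In case (b), Lemma 2.3.11 of the same book, together with symmetrization, gives
$$c''=\sup_nn^{-1/2}\,\mathbb E\Big|\sum_{i\le n}\varepsilon_i\xi_i\Big|<\infty.$$
Take $q_0=3/2$ and $q_1=4$. By Lemma 2.6, (2.15) remains valid with the additional term $(r_n(\xi')/\sqrt n)^4$. For $n=2^k$, contraction and (2.12) with $p=2$ yield
$$\frac{r_n(\xi')}{\sqrt n}\le\sum_{j\le k}\min\big(c''2^{-(k-j)/2},a_j\big)\le\sqrt{c''}\sum_{j\le k}2^{-(k-j)/4}a_j^{1/2}.$$
Since $\sum a_j^2<\infty$, Young's inequality shows that the fourth powers are summable in $k$. Rescale $\xi$ and apply Borel–Cantelli as before. □

PROOF OF THEOREM 1.5. In the uniform scale write $L(s)$ for $L(F^{-1}(s))$, and put $\bar G(s)=\mathbb P(D\ge F^{-1}(s))$. By assumption $L>0$ on $(0,1)$. If $K$ vanishes identically there is nothing to prove. Otherwise fix $s_0\in(0,1)$ with $K(s_0)>0$. Then (2.5) holds as follows:

- in Case L, with $V=\min(1,L/\alpha)$ and $c=(1-s_0)\bar G(s_0)$;
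- in Case R, with $V(s)=\min(1,(1-s)\bar G(s)/\alpha)$ and $c=L(s_0)$.

The condition on $K$ in Case R also holds with this $c$. Let $\rho_n$ denote the Case L weight on $(0,s_0]$ and the Case R weight beyond $s_0$. Constants may now depend on the model and on $\varphi$.

Put $r=\min(p,2)$ and choose $b$ with
$$1/r<b<(1+1/p)/2.$$
Then $b<1$ and $2b-1<1/p$. Lemmas 2.3 and 2.4 give
$$\Big\|\max_{n/2<m\le n}\sum_{i\le m}|\xi_i|\,|\rho_m(X_i)-1|\Big\|_p\lesssim n^{1/p}\Big(1+\sum_{j\le J}n_j^{1/2-1/p}\Big)\lesssim n^{1/r}\ln(2n).$$
By Markov's inequality and Borel–Cantelli along $n=2^k$, almost surely
$$\sum_{i\le n}|\xi_i|\,|\rho_n(X_i)-1|=O(n^b),\qquad\text{and hence}\qquad\sum_{i\le n}|\xi_i|\rho_n(X_i)=O(n).\tag{2.16}$$

It remains to account for the product-limit factor that accumulates on $(0,s_0]$. For $s\le s_0$ put
$$w_n(s)=\frac{1-F_n(s-)}{1-s},\qquad\zeta_i(s)=\int_{(0,s)}\frac{dM_i}C,$$
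and extend both as constants beyond $s_0$. Also put $\xi_i^0=\delta_i1_{\{X_i\le s_0\}}/C(X_i)$. The assumption on $L$ implies $\xi_1^0\in L_p$. Lemma 2.5, applied to $\xi^0$ in Case L, then gives $\sup_s|\zeta_1(s)|\in L_p$.

The process $M_1$ is a martingale for the filtration generated by $(N_1,Y_1)$. Indeed, it is one before conditioning on $T_1\le Z_1$, and it vanishes off that event. Doob's inequality in $m$ and in $s$, followed by the Marcinkiewicz–Zygmund inequality, gives
$$\Big\|\max_{m\le n}\sup_s\Big|\sum_{i\le m}\zeta_i(s)\Big|\Big\|_p\lesssim n^{1/r}.\tag{2.17}$$
In particular, $\sup_s|\bar\zeta_n(s)|=O(n^{b-1})$ almost surely.

We claim that, almost surely,
$$\sup_s|w_n(s)-1+\bar\zeta_n(s)|=o(n^{1/p-1}).\tag{2.18}$$
For $\xi^0$ in Case L, the left limit of (2.6) at $s$ equals $n[\Lambda_n(s-)-\Lambda(s)-\bar\zeta_n(s)]$. By Note 2.2 this is $o(n^{1/p})$, uniformly in $s\le s_0$. Next,
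$$0\le e^{-\Lambda_n(s-)}-(1-F_n(s-))\le\sum_{u\le s_0}\Delta\Lambda_n(u)^2=\frac1n\sum_{i\le n}\xi_i^0\,\frac{\rho_n(X_i)}{nC_n(X_i)}.$$
The weight $\rho_m/(mC_m)$ is at most $\min(\rho^*,(\rho^*)^2/(mC))$. It is therefore $O_*(n_j^{-1})$ on $B_j$, including $j=\infty$. By Lemma 2.4 the last sum, maximized over $n/2<m\le n$, satisfies (2.14). By Note 2.2 it is $o(n^{1/p})$. Since $\sup_s\bar\zeta_n(s)^2=o(n^{1/p-1})$, expanding the exponential proves (2.18).

By (2.1) and (2.2), the full remainder is the sum of the two remainders (2.6), for Cases L and R, and of
$$\begin{aligned}&\sum_{i\le n}\xi_i\big[\rho_n(w_n-1+\bar\zeta_n)\big](X_i)1_{\{X_i\le t\}}-\sum_{i\le n}\xi_i\big[(\rho_n-1)\bar\zeta_n\big](X_i)1_{\{X_i\le t\}}\\&\qquad-\left[\sum_{i\le n}\xi_i\bar\zeta_n(X_i)1_{\{X_i\le t\}}-n\int_0^t\bar\zeta_n\,d\mu\right].\end{aligned}$$
The two remainders are $o(n^{1/p})$, by Note 2.2. The first sum is $o(n^{1/p})$, by (2.16) and (2.18). The second sum is $O(n^{2b-1})$, by (2.16) and (2.17).

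The bracket equals $U_n(t)/n$, formed with $g_k=\zeta_k$, plus a diagonal term. Lemma 2.1(b) and (2.17) give $\|\max_{m\le n}\sup_t|U_m(t)|\|_p\lesssim n^{2/r}$. Hence $\sup_t|U_n(t)|/n=O(n^{2b-1})$ almost surely. The diagonal term is at most
$$\max_{i\le n}\sup_s|\zeta_i(s)|\cdot\frac1n\sum_{i\le n}\big(|\xi_i|+\mathbb E|\xi_1|\big)=o(n^{1/p}).$$
Since $2b-1<1/p$, this proves (1.2) with probability 1. Finally, (2.2), Lemma 2.5 and $\sup_s|\zeta_1(s)|\in L_p$ show that $\gamma_1(\infty)$ is centered and belongs to $L_p$. Corollary 1.1 follows as before. □
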